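\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\relu}{\mathsf{relu}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pp}{\Pi^{\perp}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}

\title{Optimal Polynomial-Time Rates for Learning\\ Narrow ReLU Networks from Noisy Labels}
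\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many noisy Gaussian examples does a polynomial-time algorithm need to learn a linear combination of $k=O(1)$ ReLUs to $L_2$ error $\eps$? With unlimited time, $\widetilde O(d/\eps^2)$ suffice. We determine the optimal exponent of $1/\eps$ for every $k$, assuming that worst-case lattice problems are hard for quantum computers. For conditionally mean-zero noise of bounded variance, it is $\max\{2,4(k-1)/3\}$. For independent Gaussian noise, it is $2$ when $k\le2$, $8/3$ when $k=3$, and $4$ when $k\ge4$. In particular, three neurons already create a statistical--computational gap.

The hard instance is a single clump of nearly parallel neurons. The matching algorithm zooms in on clumps adaptively. Its analysis uses an interpolation inequality that requires no separation between neurons.
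\end{abstract}

\tableofcontents

\section{Introduction}

Let $\calF_k$ be the class of one-hidden-layer ReLU networks
\[
 f(x)=\sum_{j=1}^k\lambda_j\,\relu(\ip{u_j,x}),\qquad u_1,\dots,u_k\in\mathbb S^{d-1},\qquad\sum_j|\lambda_j|\le1 .
\]
A learner receives independent examples $(x,y)$ with $x\sim\calN(0,\Id_d)$. It must output an efficiently computable $\wh f$ with $\norm{\wh f-f}_2\le\eps$, where $\norm{\cdot}_2$ is the Gaussian $L_2$ norm. We consider two standard models for the labels.
\begin{itemize}
\item[(M)] \emph{Mean-zero noise:} $\E[y\mid x]=f(x)$ and $\mathrm{Var}(y\mid x)\le1$.
\item[(G)] \emph{Gaussian noise:} $y-f(x)\sim\calN(0,1)$, independently of $x$.
\end{itemize}

Chen, Dou, Goel, Klivans, and Meka \cite{CDG} showed that $\calF_k$ is learnable in polynomial time for constant $k$. Their main obstacle was the presence of \emph{clumps}, groups of nearly parallel neurons whose contributions to the low-order moments almost cancel. To handle clumps, they estimate the moments to an accuracy $\eps^{h(k)}$ whose exponent grows with $k$. Later algorithms do the same with smaller exponents \cite{CN,DK}. Yet exhaustive search needs only $\widetilde O(d/\eps^2)$ examples, however the neurons are arranged. This leads to our question: \emph{how many extra examples does a clump actually cost an efficient learner?}

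We give the exact exponent in both models. Define
\[
 \alpha_{\rm M}(k)\triangleq\max\Bigl\{2,\ \frac{4(k-1)}3\Bigr\},\qquad \alpha_{\rm G}(k)\triangleq\min\{\alpha_{\rm M}(k),\,4\}.
\]

\begin{theorem}\label{thm:main}
Fix $k\ge1$, $\tau>0$, and one of the two noise models. Let $\alpha$ be the corresponding exponent.
\begin{enumerate}
\item[(a)] There is an algorithm that uses $O_{k,\tau}(d^{2k+4}\eps^{-\alpha-\tau})$ examples and time $(d/\eps)^{O_{k,\tau}(1)}$, and with probability $9/10$ outputs $\wh f\in\calF_k$ with $\norm{\wh f-f}_2\le\eps$.
\item[(b)] Assume that continuous LWE is hard for polynomial time (Assumption~\ref{ass:clwe}). Let $\eps=d^{-a}$ for any constant $a>0$. Then no polynomial-time algorithm, proper or improper, learns $\calF_k$ to error $\eps$ with probability $2/3$ from $\eps^{-\alpha+\tau}$ examples for all large $d$.
\end{enumerate}
\end{theorem}

\noindent The assumption follows from the quantum hardness of approximating GapSVP within polynomial factors \cite{BRST}. Since $a$ is arbitrary, part (b) rules out sample complexity $O(d^C\eps^{-\alpha+\tau})$ for every constant $C$. So, up to factors $\poly(d)$ and arbitrarily small powers of $n$, the best squared error from $n$ examples is as follows.
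\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
 & $k\le2$ & $k=3$ & $k=4$ & $k\ge5$\\ \hline
unlimited time & $n^{-1}$ & $n^{-1}$ & $n^{-1}$ & $n^{-1}$\\
polynomial time, Gaussian noise & $n^{-1}$ & $n^{-3/4}$ & $n^{-1/2}$ & $n^{-1/2}$\\
polynomial time, mean-zero noise & $n^{-1}$ & $n^{-3/4}$ & $n^{-1/2}$ & $n^{-3/(2k-2)}$
\end{tabular}
\end{center}

Taking $\eps=1/d$ in model (M) gives a lower bound of $(d/\eps)^{\Omega(k)}$ on the runtime of \emph{every} algorithm. The $(dk/\eps)^{O(k)}$ algorithm of Diakonikolas and Kane \cite{DK} is therefore optimal in this model, up to the constant in the exponent. It also follows that no unbounded width $k(d)$ admits a polynomial-time learner in model (M).

\subsection{Technical overview}

\paragraph{A clump as a hard instance.}
Place $k$ neurons along a line at spacing $\delta$, with alternating binomial coefficients. For $k\ge3$ the resulting network is a bump of height about $\delta$ on a slab of width about $\delta$, so its norm is $\eps\approx\delta^{3/2}$. Its low-order moments are $(k-1)$-st finite differences, of size $\delta^{k-1}$. Seeing them takes $\delta^{-2(k-1)}=\eps^{-4(k-1)/3}$ examples. Under Gaussian noise one can also estimate the moments of $f^2$. These have size $\delta^3=\eps^2$, and seeing them takes $\eps^{-4}$ examples. We must show both that no efficient method does better on this network and that no other network is harder.

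\paragraph{From periodic functions to bumps.}
A continuous LWE (CLWE) sample reveals a periodic function of a hidden projection $\ip{w,z}$. A network of constant width has too few kinks to imitate such a function. However, CLWE samples can be converted into samples at any real frequency above a polynomial threshold, with the same secret. Mixing these frequencies reproduces the whole likelihood ratio of the clump except for its low-frequency part. The missing part is as small as the moments above, up to a polynomial factor in the dimension of the secret. A learner with too few examples cannot notice its absence.

\paragraph{Zooming in.}
Our algorithm grows a subspace $V$ one direction at a time. For each direction $g\in V$ and scale $\gamma$, it reweights the examples so that $\ip{g,x}$ has standard deviation $\gamma$. This magnifies the cap of radius $\gamma$ around $g$ to constant size, and increases the variance by a factor $1/\gamma$. If the order-$2k$ moment tensor of some magnified network has a noticeable component outside $V$, that component is added to $V$. Otherwise we call $V$ \emph{stable}.

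\paragraph{Interpolation in place of gaps.}
The main step is to show that a stable subspace captures $f$, with no loss in the exponent. The analysis in \cite{CDG} finds a scale at which a clump is isolated and then collapses the clump, and both operations cost powers of $\eps$. We never collapse neurons. Lemma~\ref{lem:interp} shows that a single moment tensor controls the sum over the neurons of \emph{any smooth function}, whatever their separations. A partition of unity then lets us examine each neuron at a scale comparable to its distance from $V$.

\paragraph{Squaring the labels.}
The same tool shows that the part of $f$ missed by a stable subspace is small outside $k$ thin slabs. A polynomial of degree $2k$ nearly vanishes on all these slabs. Correlating it with the squared residual therefore reveals the remaining error, which gives the exponent $4$ under Gaussian noise.

\begin{algorithm}[t]
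\DontPrintSemicolon
\caption{\textsc{ZoomLearn} (the tests and the parameters $\xi,K,T$ are defined in Section~\ref{sec:grow})}
\label{alg:main}
$V\gets\{0\}$\;
\For{$t=0,\dots,T$}{
 Using fresh examples, estimate the mean of every test at $V$ to error $\xi/K$\;
 \lIf{some estimate $\wh v\in V^\perp$ has $\norm{\wh v}>\xi/2$}{$V\gets V+\mathrm{span}(\wh v)$}
 \lElse{break}
}
Extend $V$ arbitrarily to a subspace $W$ of dimension $\min\{\dim V+k,\,d\}$\;
\Return{the network chosen by Lemma~\ref{lem:validate} from an $\eps/8$-net of the networks in $\calF_k$ with weight vectors in $W$}
\end{algorithm}

\subsection{Related work}

\paragraph{Algorithms for narrow networks.}
The complexity $(d/\eps)^{k^{O(\log^2k)}}$ of \cite{CDG} was reduced to $(d/\eps)^{O(k^2)}$ in \cite{CN} and to $(dk/\eps)^{O(k)}$ in \cite{DK}. The last algorithm uses the labels only through estimates of their correlations with Hermite polynomials, so it applies in model (M). With exact labels, \cite{CKM} achieves a fixed polynomial dependence on $d$ at a cost exponential in $1/\eps$. Fully polynomial algorithms are now known for positive coefficients \cite{Zhe,DDWZ} and, with exact labels, for a bounded number of negative coefficients \cite{LY}. These works do not determine the optimal exponent of $1/\eps$ for signed networks.

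\paragraph{Lower bounds.}
Correlational statistical query algorithms have complexity $d^{\Omega(k)}$ \cite{DKKZ}; see also \cite{GGJ}. Those bounds concern the dimension and a restricted class of algorithms. The closest results for general algorithms are the CLWE reductions of Song, Zadik, and Bruna \cite{SZB} and of Li, Zadik, and Zampetakis \cite{LZZ}. The latter handles Gaussian noise, but uses biases and width $\omega(\sqrt{d\log d})$. Lattice hardness for a single neuron or halfspace is known in the agnostic model \cite{DKR,Tie}. To our knowledge, no gap against all polynomial-time algorithms was known for constant-width ReLU networks with Gaussian inputs and $\E[y\mid x]=f(x)$.

\paragraph{Origins of the techniques.}
Alternating binomial coefficients witness the tightness of the power sum estimate in \cite{CDG}, and clustered nodes play a similar role in super-resolution \cite{BDGY}. A three-neuron network supported on a thin wedge is used in \cite{DK} to rule out relative-error guarantees. Rejection sampling of CLWE samples goes back to \cite{BRST}. Squeezing the Gaussian along known directions was used for halfspaces in \cite{DKS} and for ReLU networks in \cite{DDWZ,LY}. Growing a subspace with nonlinear functions of the labels follows \cite{CKM,DIKR,LY}, and the last of these also uses squared labels. The interpolation formula we need is due to Kergin and Micchelli \cite{Ker,Mic}. Lemma~\ref{lem:interp} is an analogue, for smooth functions, of the bound on high moments by low moments in \cite{DK}.

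\section{Technical Preliminaries}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm of a vector or tensor. Implicit constants depend only on $k$ and $\tau$, and in Section~\ref{sec:lower} also on $a$. We assume throughout that $\eps$ is below a sufficiently small constant of this kind. As is customary for this problem and for CLWE, we treat real numbers as exact and ignore rounding.

\subsection{Hermite expansions}

Let $\He_\beta(x)=\prod_i\He_{\beta_i}(x_i)$ be the probabilist's Hermite polynomial with multi-index $\beta$. We use two standard facts; see, e.g., \cite[Section 3.1]{DK} for background. First, for a unit vector $v$ and $|\beta|=2k-1$,
\begin{equation}\label{eq:halfspace}
 \E\bigl[\He_\beta(x)\,\mathbf 1\{\ip{v,x}>0\}\bigr]=b_k\,v^\beta,\qquad b_k\triangleq\He_{2k-2}(0)/\sqrt{2\pi}\ne0 .
\end{equation}
Second, if $F=\sum_j\lambda_j|\ip{u_j,\cdot}|$ and $\Pi$ is an orthogonal projector, then
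\begin{equation}\label{eq:parseval}
 \bigl\|F-\E[F\mid\Pi x]\bigr\|_2^2=\sum_{\ell=2,4,\dots}a_\ell^2\,\Bigl\|\sum_j\lambda_j\bigl(u_j^{\otimes\ell}-(\Pi u_j)^{\otimes\ell}\bigr)\Bigr\|^2,\qquad a_\ell^2=O(\ell^{-5/2}),
\end{equation}
where $a_\ell$ are the normalized Hermite coefficients of the absolute value.

\subsection{Estimation and validation}

All expectations are estimated by the median of means. For $M$ scalar statistics, $n$ examples give errors $O(\sqrt{\mathrm{variance}\cdot\log(M/p)/n})$ simultaneously, with probability $1-p$. The following consequence is proved in Appendix~\ref{app:validate}.

\begin{lemma}\label{lem:validate}
Let $\calH\subset\calF_k$ be a finite set containing a function within $\eps/4$ of $f$. In either noise model, $O(\eps^{-2}\log(1/\eps)\log(2|\calH|))$ examples and time $\poly(d,1/\eps,|\calH|)$ suffice to find, with probability $0.99$, a member of $\calH$ within $\eps$ of $f$.
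\end{lemma}

\noindent Applied to a net of all of $\calF_k$, this gives the bound $\widetilde O(d/\eps^2)$ quoted above.

\subsection{Continuous LWE}

Fix $b>0$. In the CLWE problem in dimension $m$, we receive independent samples $(z,\theta)$ with $z\sim\calN(0,\Id_m)$ and $\theta\in\R/2\pi\mathbb Z$. In the \emph{null} case, $\theta$ is uniform and independent of $z$. In the \emph{planted} case, a secret $w\in\mathbb S^{m-1}$ is drawn uniformly once, and
\[
 \theta=4\pi\sqrt m\,\ip{w,z}+e \pmod{2\pi},\qquad e\sim\calN(0,m^{-2b})\ \text{ independent of } z.
\]

\begin{assumption}\label{ass:clwe}
For every constant $b>0$, no $\poly(m)$-time algorithm distinguishes the two cases with constant advantage for all large $m$.
\end{assumption}

\noindent By \cite[Corollary 3.2]{BRST}, such a distinguisher would give a polynomial-time quantum algorithm for GapSVP within a polynomial factor. See \cite{GVV} for a reduction from classical LWE.

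\section{Hardness of a Single Clump}\label{sec:lower}

In this section we prove Theorem~\ref{thm:main}(b). For $k\le2$ no assumption is needed. The networks $0$ and $3\eps\,\relu(x_1)$ are more than $2\eps$ apart, while under Gaussian noise their examples have KL divergence $O(\eps^2)$. Hence $\Omega(\eps^{-2})$ examples are necessary in both models.

Now let $k\ge3$. Put $p=k-1$ in model (M) and $p=\min\{k-1,3\}$ in model (G), so that $\alpha=4p/3$ and $p\ge2$. Given the CLWE dimension $m$, set
\[
 d=m^D,\qquad\eps=d^{-a},\qquad n=\lfloor\eps^{-\alpha+\tau}\rfloor,\qquad\delta=C\eps^{2/3},\qquad\Delta=m^k\delta^p,\qquad L=\log m,
\]
where $C$ and the integer $D\ge2$ are large constants. Define two frequencies $\omega_0=4\pi m$ and $\omega_1=\delta^{-p}$. We have $n\Delta^2\lesssim m^{2k}\eps^\tau$ and $\Delta\lesssim m^k\eps^{4/3}$. So for $D$ large enough, as $m\to\infty$,
\begin{equation}\label{eq:lbparams}
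 n\Delta^2=o(1),\qquad\Delta=o(\eps),\qquad\omega_0<\omega_1 .
\end{equation}
We call a quantity \emph{negligible} if it is smaller than every inverse polynomial in $m$.

\subsection{The hard network}

Write $x=(t,z,x')\in\R\times\R^m\times\R^{d-m-1}$. For $h\in\R$ and $w\in\mathbb S^{m-1}$, define
\[
 G_h(s)\triangleq2^{-k}\sum_{j=0}^{k-1}(-1)^j\binom{k-1}j\relu(s-jh),\qquad f_w(x)\triangleq G_{\delta t}(\ip{w,z}).
\]
Our Fourier convention is $\wh G(\omega)=\int G(s)e^{-i\omega s}\,ds$.

\begin{lemma}\label{lem:bump}
The function $G_h$ vanishes outside $[-k|h|,k|h|]$ and is bounded by $k|h|$. Its derivative has total variation at most $1$, and $|\wh G_h(\omega)|\le|h|^{k-1}|\omega|^{k-3}$. Moreover, $f_w\in\calF_k$ and $\norm{f_w}_2\asymp\delta^{3/2}$.
\end{lemma}

\begin{proof}
A finite difference of order $k-1\ge2$ annihilates affine functions, which gives the support. The coefficients have total absolute value $1/2$, which gives the bounds on $G_h$ and $G_h'$. Taking the Fourier transform of $G_h''$ yields $\wh G_h(\omega)=-2^{-k}(1-e^{-i\omega h})^{k-1}/\omega^2$, and hence the Fourier bound.

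The weight vectors $(-j\delta,w,0)$ have norm at most $2$, so normalizing them shows $f_w\in\calF_k$. We have $\norm{f_w}_2^2\le\E_t\int G_{\delta t}^2\lesssim\delta^3$. For the reverse bound, note that $G_{\delta t}(s)=2^{-k}s$ when $t\ge1$ and $0\le s\le\delta$.
\end{proof}

Choose $C$ so that $4\eps\le\norm{f_w}_2\lesssim\eps$. Let $P_w$ be the following distribution of examples. In model (G), $y=f_w(x)+\calN(0,1)$. In model (M), $y\in\{\pm1\}$ has conditional mean $f_w(x)$ when $|t|\le L$, and $y=f_w(x)$ otherwise.

Let $P_0$ be the distribution in which $x$ is standard Gaussian and $y$ is independent of $x$, being standard Gaussian in model (G) and a uniform sign in model (M). The event $\calE=\{|t|\le L,\ |y|\le L\}$ fails with negligible probability under both $P_0$ and $P_w$. On $\calE$,
\[
 \frac{dP_w}{dP_0}=1+r_{t,y}(\ip{w,z}),\qquad
 r_{t,y}\triangleq\begin{cases}y\,G_{\delta t}&\text{in model (M)},\\ \exp\bigl(yG_{\delta t}-G_{\delta t}^2/2\bigr)-1&\text{in model (G)}.\end{cases}
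\]
The next lemma says that the frequencies between $\omega_0$ and $\omega_1$ account for almost all of $r_{t,y}$.

\begin{lemma}\label{lem:highpass}
If $|t|,|y|\le L$ and $m$ is large, then $r=r_{t,y}$ satisfies $|\wh r(\omega)|\lesssim L/\omega^2$ and
\[
 \sup_s\Bigl|r(s)-\frac1\pi\int_{\omega_0}^{\omega_1}\mathrm{Re}\bigl(\wh r(\omega)e^{i\omega s}\bigr)\,d\omega\Bigr|\le\Delta .
\]
\end{lemma}

\begin{proof}
Let $G=G_{\delta t}$. We can write $r=\Lambda\circ G$, where $\Lambda(0)=0$, $\Lambda'(0)=y$, and $|\Lambda'|\lesssim L$ and $|\Lambda''|\lesssim L^2$ on the range of $G$. Thus $r$ is continuous and compactly supported, and $r'$ has total variation $O(L+L^2\int G'^2)=O(L)$. This gives the first bound. In particular, Fourier inversion applies, and the frequencies $|\omega|>\omega_1$ contribute $O(L\delta^p)$.

By Lemma~\ref{lem:bump}, the frequencies $|\omega|<\omega_0$ of $yG$ contribute $O(L(\delta L)^{k-1}\omega_0^{k-2})$. In model (M) we have $r=yG$. In model (G) we have $\int|r-yG|\lesssim L^2\int G^2\lesssim L^5\delta^3$, which adds $O(\omega_0L^5\delta^3)$. In each model, all the contributions are $o(m^k\delta^p)$.
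\end{proof}

\subsection{Simulating examples}

We first show how to move CLWE samples to any frequency above $\omega_0$.

\begin{lemma}\label{lem:frequency}
Given CLWE samples and a real $\omega\ge\omega_0$, we can produce in expected time $\poly(\omega)$ a pair $(z,\theta)$ with $z\sim\calN(0,\Id_m)$ and the following property. In the null case, $\theta$ is uniform and independent of $z$. In the planted case, $\theta=\omega\ip{w,z}+e\pmod{2\pi}$, where $e$ is an independent centered Gaussian of variance at most $\omega^2m^{-2b}$.
\end{lemma}

\begin{proof}
Let $\nu=\omega^2/(16\pi^2m)\ge m$ and $N=\lceil\nu\rceil\le\omega^2$. Add up $N$ fresh samples to get $(Z,\theta)$ with $Z\sim\calN(0,N\,\Id_m)$. Accept with probability $\exp(-\frac12\norm Z^2(\nu^{-1}-N^{-1}))$, and otherwise start again. A trial succeeds with probability $(\nu/N)^{m/2}\ge(1+1/m)^{-m/2}\ge e^{-1/2}$, and an accepted $Z$ has law $\calN(0,\nu\,\Id_m)$. Output $(Z/\sqrt\nu,\theta)$. The claims about $\theta$ hold because acceptance depends only on $Z$, and $4\pi\sqrt{m\nu}=\omega$.
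\end{proof}

\begin{lemma}\label{lem:simulate}
For a large enough constant $b$, there is an expected polynomial-time procedure that turns CLWE samples into an example $(x,y)$ with the following law. In the null case it is $P_0(\cdot\mid\calE)$. In the planted case it has density $1+O(\Delta)$, uniformly, with respect to $P_w(\cdot\mid\calE)$.
\end{lemma}

\begin{proof}
Choose $b$ so that $\omega_1^2m^{-2b}\le\Delta$. Repeat the following trial until it accepts.
\begin{enumerate}
\item Draw $(t,x',y)$ as under $P_0(\cdot\mid\calE)$. Independently draw $\omega\in[\omega_0,\infty)$ with density $\omega_0/\omega^2$.
\item If $\omega>\omega_1$, draw $z\sim\calN(0,\Id_m)$ and set $R=0$. Otherwise obtain $(z,\theta)$ from Lemma~\ref{lem:frequency} and set
\[
 R=\frac{\omega^2}{\pi\omega_0}\,\mathrm{Re}\bigl(\wh r_{t,y}(\omega)\,e^{i\theta}\bigr).
\]
Here $\wh r_{t,y}(\omega)$ is computed by a Riemann sum, accurately enough to change $R$ by at most $\Delta$.
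\item Accept $(x,y)$ with probability $(1+R)/2$.
\end{enumerate}
By Lemma~\ref{lem:highpass}, $|R|\le O(L/m)+\Delta\le1/2$. So the last step is well defined and succeeds with probability at least $1/4$.

The law of $z$ does not depend on $\omega$. Hence the proposal $(x,y)$ has law $P_0(\cdot\mid\calE)$ and is independent of $\omega$. The output has density proportional to $1+\E[R\mid x,y]$ with respect to this law.

In the null case $\E[R\mid x,y]=0$. In the planted case, averaging over $e$ multiplies $e^{i\omega\ip{w,z}}$ by a factor in $[1-\Delta,1]$. Averaging over $\omega$ and using Lemma~\ref{lem:highpass} then gives
\[
 \E[R\mid x,y]=r_{t,y}(\ip{w,z})+O(\Delta).
\]
Since $|r_{t,y}|=o(1)$ on $\calE$, the ratio $(1+\E[R\mid x,y])/(1+r_{t,y}(\ip{w,z}))$ is $1+O(\Delta)$. The same holds after both densities are normalized.
\end{proof}

\subsection{The distinguisher}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
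Suppose a learner exists. Run it, within its time bound, on $n$ examples from Lemma~\ref{lem:simulate}, and let $\tilde f$ be its output clipped to $[-1,1]$. Estimate $\E[y\tilde f(x)]$ to error $\eps^2$ from $L^3\eps^{-4}$ further simulated examples. Answer ``planted'' if the estimate exceeds $4\eps^2$. In the null case the expectation is zero, so we are correct with probability $1-o(1)$.

In the planted case, a simulated example has $\chi^2$ divergence $O(\Delta^2)$ from $P_w(\cdot\mid\calE)$. By Pinsker's inequality and \eqref{eq:lbparams}, the learner's input is within total variation distance $o(1)$ of $P_w^{\otimes n}$. Clipping changes $f_w$ negligibly. So with probability $2/3-o(1)$ we have $\norm{\tilde f-f_w}_2\le2\eps$, and then
\[
 \E_{P_w}[y\tilde f(x)]=\E[f_w\tilde f\,]\ge\norm{f_w}_2\,(\norm{f_w}_2-2\eps)\ge8\eps^2 .
\]
Conditioning on $\calE$ changes this expectation negligibly. Passing to the simulated law changes it by $O(\Delta)\,\E_{P_w}|y\tilde f|\lesssim\Delta\norm{\tilde f}_2\lesssim\Delta\eps=o(\eps^2)$. Thus we answer ``planted'' with probability at least $2/3-o(1)$. After truncating the expected polynomial runtime, this contradicts Assumption~\ref{ass:clwe}.
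\end{proof}

\section{Growing a Stable Subspace}\label{sec:grow}

We turn to Theorem~\ref{thm:main}(a). The notation of Section~\ref{sec:lower} is no longer in force. Define
\begin{equation}\label{eq:params}
 \eta\triangleq\eps^{\alpha/2+\tau/8},\qquad\xi\triangleq\eta/d^k,\qquad K\triangleq32\,d\,\eps^{-\tau/4}.
\end{equation}
Given a subspace $V$, let $\Pi$ and $\Pp$ be the projectors onto $V$ and $V^\perp$. Let $z$ be the coordinate vector of $\Pp x$ in an orthonormal basis of $V^\perp$.

\subsection{The tests}

A \emph{test at $V$} is a random vector
\[
 Z=Y\cdot\Pp\bigl(x\Psi(x)-\nabla\Psi(x)\bigr),
\]
where the pair $(Y,\Psi)$ has one of the following three forms.

\paragraph{Linear test.} Take $Y=y$ and $\Psi=1$.

\paragraph{Zoom tests.}
A \emph{zoom at scale $\gamma$} is a matrix $A=\Id-(1-\gamma)gg^\top$, where $g$ belongs to a fixed $\eta$-net of the unit sphere of $V$ and $\gamma\in[\eta,1]$ is a power of two. We always include $A=\Id$, with $\gamma=1$. The density of $\calN(0,A^2)$ with respect to $\calN(0,\Id)$ is
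\[
 w_A(x)=\gamma^{-1}\exp\bigl(-\tfrac12(\gamma^{-2}-1)\ip{g,x}^2\bigr)\le\gamma^{-1}.
\]
For each zoom and each $|\beta|=2k-1$, take $Y=y$ and $\Psi(x)=\sqrt\gamma\,w_A(x)\,\He_\beta(A^{-1}x)$.

\paragraph{Square tests, used only in model (G).}
For $|\beta|\le2k-1$, take $Y=(y-\phi(x))^2$ and $\Psi(x)=\psi(x)\He_\beta(z)$, where
\begin{equation}\label{eq:phipsi}
 \phi(x)=\sum_{j=1}^k\lambda'_j\,\E_{\zeta\sim\calN(0,1)}\relu\bigl(\ip{u'_j,x}+\rho'_j\zeta\bigr),\qquad
 \psi(x)=\prod_{j\in J}\frac{\ip{g_j,x}^{e_j}}{1+\ip{g_j,x}^2}.
\end{equation}
Each $(\lambda'_j,u'_j,\rho'_j)$ ranges over an $\eta$-net of $[-1,1]\times\{u\in V:\norm u\le1\}\times[0,1]$. Each $g_j$ ranges over an $\eta$-net of the ball of radius $1/\eta$ in $V$. Finally, $J\subseteq[k]$ and $e_j\in\{0,1,2\}$. Note that $\phi$ and $\psi$ depend only on $\Pi x$, and that $|\psi|\le1$.

\medskip
When $\dim V=O(1)$, there are $\poly(d/\eps)$ tests in all.

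\begin{definition}
A subspace $V$ is \emph{stable} if $\norm{\E Z}\le\xi$ for every test $Z$ at $V$.
\end{definition}

\begin{lemma}\label{lem:tests}
There is $C_k\ge1$, depending only on $k$, such that the following hold for every $V$.
\begin{enumerate}
\item[(i)] For every test, $\E Z=\sum_jc_j\Pp u_j$ for some $c\in\R^k$ with $\norm c\le C_k$.
\item[(ii)] For every test and every unit vector $e\in V^\perp$, $\E\ip{e,Z}^2\le C_k$.
\item[(iii)] If $V$ is stable, then $\norm{\Pp\sum_j\lambda_ju_j}\le2\eta$, and every zoom $A$ at scale $\gamma$ satisfies
\begin{equation}\label{eq:zoom}
 \Bigl\|\sum_{j=1}^k\lambda_j\,\Pp u_j\otimes\Bigl(\frac{Au_j}{\norm{Au_j}}\Bigr)^{\otimes(2k-1)}\Bigr\|\le\frac{C_k\,\eta}{\sqrt\gamma}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\E Z=\E[\Psi\,\Pp\nabla\E[Y\mid x]]$. For the first two kinds of test, $\E[Y\mid x]=f$, so we may take $c_j=\lambda_j\E[\Psi\,\mathbf 1\{\ip{u_j,x}>0\}]$. For the linear test this is $\lambda_j/2$. For a zoom test, the substitution $x=Ax'$ and \eqref{eq:halfspace} give
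\[
 c_j=\lambda_j\sqrt\gamma\,b_k\,\bigl(Au_j/\norm{Au_j}\bigr)^\beta .
\]
For a square test, $\E[Y\mid x]=(f-\phi)^2+1$ and $\Pp\nabla\phi=0$, so $c_j=2\lambda_j\E[(f-\phi)\Psi\,\mathbf 1\{\ip{u_j,x}>0\}]$. The moments of $f$ and $\phi$ of any fixed order are bounded in terms of $k$, which proves (i). The same formulas prove (iii), since the tensor in \eqref{eq:zoom} consists of $d^{2k-1}$ vectors, each of norm at most $\xi/(|b_k|\sqrt\gamma)$.

For (ii), the identity $x_i\He_\beta-\partial_i\He_\beta=\He_{\beta+\mathbf e_i}$ shows that $P(x)=\ip{e,x}\He_\beta(x)-\partial_e\He_\beta(x)$ has bounded $L_2$ norm. By hypercontractivity it also has bounded $L_4$ norm. For a zoom test we have $A^{-1}e=e$ and $\partial_ew_A=0$, so $\ip{e,Z}=y\sqrt\gamma\,w_A(x)P(A^{-1}x)$. Using $\gamma w_A\le1$,
\[
 \E\ip{e,Z}^2\le\E\bigl[w_A(x)(1+f(x)^2)P(A^{-1}x)^2\bigr]=\E_{x'\sim\calN(0,\Id)}\bigl[(1+f(Ax')^2)P(x')^2\bigr]\le C_k .
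\]
For the other tests, (ii) follows directly from Cauchy--Schwarz and $|\psi|\le1$.
\end{proof}

\subsection{Terminating in a constant number of rounds}

Let $\mu=\xi/(C_kK)$ and $T=\lceil k\log(2/\mu^2)/\log K\rceil$. By \eqref{eq:params} we have $1/\mu\le K^{O(1)}$, so $T=O(1)$.

\begin{lemma}\label{lem:terminate}
The loop of Algorithm~\ref{alg:main} uses $O(d^{2k+4}\eps^{-\alpha-\tau})$ examples and polynomial time. With probability $0.99$, it breaks with a stable subspace of dimension at most $T$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tests}(ii), $O(dK^2\xi^{-2}\log(d/\eps))$ examples per round make all estimates accurate to $\xi/K$, with probability $0.99$ overall. This is within the stated bound. On this event, $V$ is stable when the loop breaks.

It remains to count the updates. Let $U$ be the matrix with columns $u_1,\dots,u_k$, and let $M=\mu^2\Id_k+U^\top\Pp U$. We always have $\mu^{2k}\le\det M\le2^k$, the upper bound by Hadamard's inequality.

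Suppose we add an estimate $\wh v$ of $v=\Pp Uc$, where $\norm c\le C_k$, and let $M'\preceq M$ be the new matrix. We have $\norm v\ge\xi/4$, whereas $Uc$ is within $\xi/K$ of the new subspace. Therefore
\[
 c^\top M'c\le\mu^2C_k^2+\xi^2/K^2=2\xi^2/K^2\le K^{-1}\xi^2/16\le K^{-1}c^\top Mc .
\]
All eigenvalues of $M^{-1/2}M'M^{-1/2}$ are at most $1$, and one is at most $1/K$. So $\det M'\le\det M/K$, and there are at most $T$ updates.
\end{proof}

\section{Stable Subspaces Capture the Network}\label{sec:structure}

Fix a stable $V$ of dimension at most $T$. Our goal is to bound $\norm{f-\bar f}_2$, where a bar denotes conditional expectation given $\Pi x$. Let $E=V+\mathrm{span}(u_1,\dots,u_k)$, a space of dimension $O(1)$, and let $\mathbb S$ be its unit sphere. We regard $f$ as a function of a standard Gaussian $x\in E$. Define
\[
 \rho_j\triangleq\norm{\Pp u_j},\qquad I\triangleq\{j:\rho_j\ge\eta\},\qquad f_I\triangleq\frac12\sum_{j\in I}\lambda_j|\ip{u_j,\cdot}| .
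\]
Since $\relu(t)=(t+|t|)/2$, Lemma~\ref{lem:tests}(iii) gives $\norm{\Pp\nabla(f-f_I)}\le2\eta$. Consequently
\begin{equation}\label{eq:drop}
 \bigl|(f-\bar f)(x)-(f_I-\bar f_I)(x)\bigr|\lesssim\eta\,(1+\norm x).
\end{equation}
We identify a function on an open subset of $\mathbb S$ with its homogeneous extension of degree zero, and write $D^\nu$ for its $\nu$-th derivative.

\subsection{Interpolation without separation}

\begin{lemma}\label{lem:interp}
For all $v_1,\dots,v_k\in\mathbb S$, all $c_1,\dots,c_k\in E$, and every smooth odd map $F:\mathbb S\to E$,
\[
 \Bigl|\sum_j\ip{c_j,F(v_j)}\Bigr|\lesssim\norm F_{C^{k-1}}\cdot\Bigl\|\sum_jc_j\otimes v_j^{\otimes(2k-1)}\Bigr\| .
\]
\end{lemma}

\begin{proof}
We use Kergin interpolation \cite{Ker,Mic}. It states that for any smooth function $\Phi$ on a Euclidean space and any points $X_1,\dots,X_k$, not necessarily distinct, the polynomial
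\begin{equation}\label{eq:kergin}
 X\mapsto\sum_{\nu=0}^{k-1}\frac1{\nu!}\,\E_t\,D^\nu\Phi\Bigl(\sum_{j=1}^{\nu+1}t_jX_j\Bigr)[X-X_1,\dots,X-X_\nu]
\end{equation}
agrees with $\Phi$ at every $X_j$. In the $\nu$-th term, $t$ is a uniformly random probability vector of length $\nu+1$.

Normalize $\norm F_{C^{k-1}}=1$, and use superscripts for coordinates in an orthonormal basis of $E$. On the sphere, $F(v)=\sum_av^{(a)}\cdot v^{(a)}F(v)$. Each $v^{(a)}F(v)$ is even, so it equals $\Phi_a(vv^\top)$ for a map $\Phi_a$ on $\{vv^\top:v\in\mathbb S\}$. This set is a compact smooth submanifold of the symmetric matrices, and $v\mapsto vv^\top$ is a local diffeomorphism onto it. Using the nearest-point projection and a fixed cutoff, we can therefore extend $\Phi_a$ to all symmetric matrices with $C^{k-1}$ norm $O(1)$.

Apply \eqref{eq:kergin} to $\Phi_a$ at the points $X_j=v_jv_j^\top$. This gives a polynomial map $P_a$ of degree at most $k-1$ with coefficients $O(1)$. Then $P(v)=\sum_av^{(a)}P_a(vv^\top)$ is odd, has degree at most $2k-1$, and agrees with $F$ at every $v_j$. Multiplying its terms by powers of $\norm v^2$ makes it homogeneous of degree $2k-1$. So $\sum_j\ip{c_j,F(v_j)}$ is the inner product of $\sum_jc_j\otimes v_j^{\otimes(2k-1)}$ with a tensor of norm $O(1)$.
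\end{proof}

\subsection{Combining the scales}

We now apply Lemma~\ref{lem:interp} after zooming in on each neuron. This lets the test function vary more quickly near neurons that are closer to $V$.

\begin{lemma}\label{lem:local}
Let $s\in[0,1]$, and let $(q_j)_{j\in I}$ be real numbers. For $i\in I$, put $r_i=\max\{\rho_i,s\}$ and $B_i=\{u\in\mathbb S:\norm{u-u_i}<r_i/4\}$. Suppose that for each $i\in I$ there are a smooth map $H_i:B_i\to E$ and a number $N_i$ such that
\begin{enumerate}
\item[(i)] $\ip{\Pp u,H_i(u)}=q_j$ whenever $j\in I$ and $u\in\{\pm u_j\}\cap B_i$;
\item[(ii)] $\norm{D^\nu H_i}\le N_i\,r_i^{-\nu}$ on $B_i$ for $0\le\nu\le k-1$.
\end{enumerate}
Then $\bigl|\sum_{j\in I}\lambda_jq_j\bigr|\lesssim\eta\sum_{i\in I}N_i/\sqrt{r_i}$.
\end{lemma}

\begin{proof}
Choose smooth even functions $\chi_i:\mathbb S\to[0,1]$ with $\chi_i(u_i)=1$, supported within distance $r_i/5$ of $\pm u_i$, and with $\norm{D^\nu\chi_i}\lesssim r_i^{-\nu}$. The function $u\mapsto\max\{\norm{\Pp u},s\}$ is even and $1$-Lipschitz. So if the supports of $\chi_i$ and $\chi_j$ meet, then $|r_i-r_j|\le(r_i+r_j)/5$, and $r_i\asymp r_j$. It follows that
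\[
 \pi_i\triangleq\chi_i\prod_{j\in I,\ j<i}(1-\chi_j)
\]
also satisfies $\norm{D^\nu\pi_i}\lesssim r_i^{-\nu}$. Moreover, $\sum_i\pi_i=1-\prod_i(1-\chi_i)$ equals $1$ at each $u_j$ with $j\in I$.

Let $G_i$ be the odd map that equals $\pi_iH_i$ on $B_i$ and vanishes outside $\pm B_i$. It is smooth, and $\norm{D^\nu G_i}\lesssim N_ir_i^{-\nu}$ for $\nu\le k-1$. By (i), $\ip{\Pp u_j,G_i(u_j)}=\pi_i(u_j)q_j$ for all $j\in I$. So it suffices to show, for each $i$, that
\begin{equation}\label{eq:onecap}
 \Bigl|\sum_{j\in I}\lambda_j\ip{\Pp u_j,G_i(u_j)}\Bigr|\lesssim\eta N_i/\sqrt{r_i}.
\end{equation}

We claim that there is a zoom $A$ at a scale $\gamma\ge r_i$ for which $F(v)\triangleq G_i(A^{-1}v)$ has $\norm F_{C^{k-1}}\lesssim N_i$. If $r_i\ge1/10$, take $A=\Id$. Otherwise $\Pi u_i/\norm{\Pi u_i}$ is within $2\rho_i$ of $u_i$. Since $\eta\le\rho_i\le r_i$, the net contains a $g$ with $\norm{g-u_i}\le3r_i$. Take this $g$, and the power of two $\gamma\in[r_i,2r_i)$.

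Every $u\in B_i$ has $\norm{u-g}\le4r_i$, so $\ip{Au,g}\ge\gamma/2$ and $\norm{Au}\le5\gamma$. Thus $|\ip{v,g}|\ge1/10$ for every unit $v$ in the support of $F$. Near such a $v$, homogeneity and oddness give
\[
 F(v)=\pm\,G_i\Bigl(g+\gamma\,\frac{v-\ip{v,g}g}{\ip{v,g}}\Bigr).
\]
The argument of $G_i$ has norm at least $1$, and its derivatives of orders $1,\dots,k-1$ are $O(\gamma)$. The chain rule gives $\norm{D^\nu F}\lesssim\sum_{\nu'\le\nu}\gamma^{\nu'}N_ir_i^{-\nu'}\lesssim N_i$, proving the claim.

Now apply Lemma~\ref{lem:interp} to $F$, with $v_j=Au_j/\norm{Au_j}$ and $c_j=\mathbf 1\{j\in I\}\lambda_j\Pp u_j$. We have $F(v_j)=G_i(u_j)$. Removing the indices $j\notin I$ changes the tensor in \eqref{eq:zoom} by at most $\eta$, so its norm remains $O(\eta/\sqrt\gamma)$. This proves \eqref{eq:onecap}.
\end{proof}

\noindent In both applications we use the vector field $X(u)\triangleq\Pp u/\norm{\Pp u}^2$. When $r_i=\rho_i$, we have $\norm{\Pp u}\asymp\rho_i$ on $B_i$, and so
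\begin{equation}\label{eq:field}
 \ip{\Pp u,X(u)}=1\qquad\text{and}\qquad\norm{D^\nu X}\lesssim\rho_i^{-1-\nu}\qquad\text{on }B_i .
\end{equation}

\subsection{Mean-zero noise}

\begin{lemma}\label{lem:meanzero}
In either noise model, $\norm{f-\bar f}_2\lesssim\eta^{2/\alpha_{\rm M}(k)}\sqrt{\log(1/\eta)}$.
\end{lemma}

\begin{proof}
Let $\kappa=\max\{k-1,3/2\}$, so that $\alpha_{\rm M}(k)=4\kappa/3$. For even $\ell\ge2$, we will show that
\begin{equation}\label{eq:level}
 R_\ell\triangleq\sum_{j\in I}\lambda_j\bigl(u_j^{\otimes\ell}-(\Pi u_j)^{\otimes\ell}\bigr)\qquad\text{satisfies}\qquad\norm{R_\ell}\lesssim\eta\,\ell^{\kappa/2}.
\end{equation}
Set $s=1/(4\sqrt\ell)$. For a unit tensor $S\in E^{\otimes\ell}$, define
\[
 Q(u)\triangleq\frac{\ip{S,\ u^{\otimes\ell}-(\Pi u)^{\otimes\ell}}}{\ip{u,u}^{\ell/2}} .
\]
This function is even, is homogeneous of degree zero, and vanishes on $V\setminus\{0\}$. Also $\ip{S,R_\ell}=\sum_{j\in I}\lambda_jQ(u_j)$.

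We first bound its derivatives. Extend $Q$ holomorphically by reading the inner products as bilinear forms. If a complex vector $a+ib$ is within distance $s$ of $\mathbb S$, then $\norm a\ge3/4$ and $\norm b\le s\le1/4$. Hence
\[
 |Q(a+ib)|\le2\Bigl(\frac{\norm a^2+\norm b^2}{\norm a^2-\norm b^2}\Bigr)^{\ell/2}\le2(1+4s^2)^{\ell/2}\le3 .
\]
By Cauchy's estimates and homogeneity, $\norm{D^\nu Q(u)}\lesssim s^{-\nu}$ for $\nu\le k$ and real $u$ with $\norm u\ge1/2$.

We apply Lemma~\ref{lem:local} with this $s$ and $q_j=Q(u_j)$. If $\rho_i\ge s$, take $H_i=QX$. If $\rho_i<s$, then $r_i=s$ and $\norm{\Pi u}\ge1/2$ on $B_i$, and we take
\[
 H_i(u)=\int_0^1\nabla Q(\Pi u+t\,\Pp u)\,dt .
\]
In both cases $\ip{\Pp u,H_i(u)}=Q(u)$ and $\norm{D^\nu H_i}\lesssim r_i^{-1}s^{-\nu}$. So we may take $N_i\lesssim r_i^{-1}(r_i/s)^{k-1}$, and the lemma gives
\[
 |\ip{S,R_\ell}|\lesssim\eta\max_{s\le r\le1}r^{k-5/2}s^{1-k}=\eta\,s^{-\kappa}.
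\]
The maximum is attained at $r=1$ when $k\ge3$, and at $r=s$ when $k\le2$. This proves \eqref{eq:level}.

We also have $\norm{R_\ell}\le2$. Split the sum in \eqref{eq:parseval} at $\ell_0=\eta^{-2/\kappa}$. Since $\kappa\ge3/2$,
\[
 \norm{f_I-\bar f_I}_2^2\lesssim\eta^2\sum_{\ell\le\ell_0}\ell^{\kappa-5/2}+\sum_{\ell>\ell_0}\ell^{-5/2}\lesssim\ell_0^{-3/2}\log\ell_0\lesssim\eta^{3/\kappa}\log(1/\eta).
\]
Together with \eqref{eq:drop}, this gives the lemma.
\end{proof}

\subsection{Gaussian noise}

We first show that $f-\bar f$ is small away from the hyperplanes on which the neurons switch.

\begin{lemma}\label{lem:offslab}
Let $B\ge1$ and $0<\theta\le1$. If $x\in E$ satisfies $\norm x\le B$ and $|\ip{u_j,x}|\ge\theta\rho_j$ for all $j\in I$, then $|f(x)-\bar f(x)|\lesssim\sqrt\eta\,(B/\theta)^k$.
\end{lemma}

\begin{proof}
Let $\sigma(t,\rho)=\E_{\zeta\sim\calN(0,1)}|t+\rho\zeta|$ and $q_j=|\ip{u_j,x}|-\sigma(\ip{u_j,\Pi x},\rho_j)$. Then $(f_I-\bar f_I)(x)=\frac12\sum_{j\in I}\lambda_jq_j$. We apply Lemma~\ref{lem:local} with $s=0$, so that $r_i=\rho_i$. Fix a smooth even function $\Theta$ with $\Theta(t)=|t|$ for $|t|\ge1/2$. On $B_i$, define
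\[
 Q_i(u)\triangleq\theta\rho_i\,\Theta\Bigl(\frac{\ip{u,x}}{\theta\rho_i}\Bigr)-\sigma\bigl(\ip{u,\Pi x},\norm{\Pp u}\bigr),\qquad H_i\triangleq Q_iX .
\]
If $j\in I$ and $u=\pm u_j$ lies in $B_i$, then $\rho_j\ge\rho_i/2$. So $|\ip{u,x}|\ge\theta\rho_i/2$ and $Q_i(u)=q_j$, which verifies condition (i).

Both terms of $Q_i$ are within $O(\rho_iB)$ of $|\ip{u,\Pi x}|$, so $|Q_i|\lesssim\rho_iB$. For the derivatives, note that $\partial_t\sigma=2\Phi(t/\rho)-1$ and $\partial_\rho\sigma=2\Phi'(t/\rho)$, where $\Phi$ is the normal distribution function. So for $\nu\ge1$, the $\nu$-th derivatives of $\sigma$ are $O(\rho^{1-\nu})$, uniformly in $t$. Those of $t\mapsto\theta\rho_i\Theta(t/\theta\rho_i)$ are $O((\theta\rho_i)^{1-\nu})$. Those of the inner functions $\ip{u,x}$, $\ip{u,\Pi x}$, and $\norm{\Pp u}$ are $O(B\rho_i^{1-\nu})$ on $B_i$. By the chain rule,
\[
 \norm{D^\nu Q_i}\lesssim(B/\theta)^k\rho_i^{1-\nu}\qquad(0\le\nu\le k-1).
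\]
By \eqref{eq:field}, condition (ii) holds with $N_i\lesssim(B/\theta)^k$. Since $\rho_i\ge\eta$, the claim follows from Lemma~\ref{lem:local} and \eqref{eq:drop}.
\end{proof}

\begin{lemma}\label{lem:gaussian}
In model (G), $\norm{f-\bar f}_2\lesssim\sqrt\eta\,\log^{O(1)}(1/\eta)$.
\end{lemma}

\begin{proof}
The function $\bar f$ has the form of $\phi$ in \eqref{eq:phipsi}, with parameters $(\lambda_j,\Pi u_j,\rho_j)$. So some $\phi$ in the net satisfies $|\phi-\bar f|\lesssim\eta(1+\norm x)$. Let $h=f-\phi$. As $\phi$ depends only on $\Pi x$, we have $\norm{f-\bar f}_2\le\norm h_2$.

For $j\in I$, choose a net point $g_j$ within $\eta$ of $\Pi u_j/\rho_j$. Put $t_j=\ip{g_j,x}$ and $\zeta_j=\ip{\Pp u_j,x}/\rho_j$. Each $\zeta_j$ is a standard Gaussian independent of $\Pi x$. Define
\[
 P(x)\triangleq\prod_{j\in I}\frac{(t_j+\zeta_j)^2}{1+t_j^2}.
\]
We compare $\E[h^2P]$ with $\E[h^2\bar P]$ in three steps.

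\emph{Step 1: $\bar P\gtrsim1$ everywhere.} For a standard Gaussian $\zeta$, the probability that $|t+\zeta|\le c\sqrt{1+t^2}$ tends to $0$ as $c\to0$, uniformly in $t$. Choose $c$ to make it at most $1/(2k)$. Then, given $\Pi x$, all the factors of $P$ are at least $c^2$ with probability at least $1/2$.

\emph{Step 2: $|\E[h^2(P-\bar P)]|\lesssim\eta$.} The $i$-th coordinate of the mean of a square test is
\[
 \E[(h^2+1)\,\psi\,\He_{\beta+\mathbf e_i}(z)]=\E[h^2\psi\,\He_{\beta+\mathbf e_i}(z)],
\]
because $\psi$ is independent of $z$. So stability gives $|\E[h^2\psi\,\He_\beta(z)]|\le\xi$ for every $\psi$ in \eqref{eq:phipsi} and all $1\le|\beta|\le2k$. Expanding the squares writes $P-\bar P$ as a sum of at most $3^k$ terms $\psi(x)q(z)$, where $q$ is a mean-zero polynomial of degree at most $2k$ with $\norm q_2\lesssim1$. Each $q$ has $O(d^{2k})$ Hermite coefficients, so their absolute values sum to $O(d^k)$. The total is $O(d^k\xi)=O(\eta)$.

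\emph{Step 3: $\E[h^2P]$ is small.} Let $B=\log(1/\eta)$ and $\theta=B^{-k-1}$. By Cauchy--Schwarz, each factor of $P$ is at most $1+\zeta_j^2\le1+\norm x^2$. Also $|h|\lesssim1+\norm x$. Since $\dim E=O(1)$, the region $\norm x>B$ contributes $O(\eta)$.

Now let $\norm x\le B$. If $|\ip{u_j,x}|<\theta\rho_j$ for some $j\in I$, then $|t_j+\zeta_j|\le\theta+\eta B\le2\theta$, and so $P\lesssim\theta^2B^{2k}=B^{-2}$. Otherwise Lemma~\ref{lem:offslab} applies, and $h^2P\lesssim\eta B^{O(1)}$. Hence $\E[h^2P]\lesssim B^{-2}\norm h_2^2+\eta B^{O(1)}$.

Combining the three steps,
\[
 \norm h_2^2\lesssim\E[h^2\bar P]\lesssim B^{-2}\norm h_2^2+\eta B^{O(1)}.
\]
For small $\eta$, the first term on the right can be absorbed into the left side.
\end{proof}

\subsection{Finding a proper hypothesis}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Condition on the event of Lemma~\ref{lem:terminate}. If $\alpha=\alpha_{\rm M}(k)$, apply Lemma~\ref{lem:meanzero}. Otherwise we are in model (G) with $\alpha=4$, and we apply Lemma~\ref{lem:gaussian}. In both cases
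\[
 \norm{f-\bar f}_2\lesssim\eta^{2/\alpha}\log^{O(1)}(1/\eta)\lesssim\eps^{1+\tau/(4\alpha)}\log^{O(1)}(1/\eps),
\]
so $\norm{f-\bar f}_2\le\eps/16$ for small $\eps$.

The function $\bar f$ need not be a network, which is why the algorithm extends $V$ to $W$. There is an orthogonal map $O$ that fixes $V$ pointwise and sends $E$ into $W$. The network $f'(x)=f(O^\top x)$ lies in $\calF_k$ and has its weight vectors in $W$. Both $\bar f$ and the Gaussian measure are invariant under $O$, so $\norm{f'-\bar f}_2=\norm{f-\bar f}_2$. Hence $\norm{f'-f}_2\le\eps/8$.

The net in the last line of Algorithm~\ref{alg:main} therefore contains a network within $\eps/4$ of $f$. Since $\dim W=O(1)$, discretizing the parameters gives such a net of size $\poly(1/\eps)$. Lemma~\ref{lem:validate} completes the proof, using $\widetilde O(\eps^{-2})$ further examples.
\end{proof}

\section{Conclusion and Future Directions}

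We determined the exponent of $1/\eps$ in the sample complexity of polynomial-time learning, for every constant width and for two noise models. For $k\ge3$, one evenly spaced clump is a hardest instance in both models. The cost of cancellation grows linearly in the exponent under mean-zero noise, and stops growing at four neurons under Gaussian noise.

Our bounds match only up to a polynomial in $d$ whose degree depends on $k$. The joint dependence on $d$ and $\eps$ remains open, as does the best runtime at the optimal sample size. Our lower bound also needs label noise, since with exact labels the nonzero labels of the hard network reveal its slab. Finally, Lemma~\ref{lem:interp} does not involve the activation function, and it may give sharp exponents for other models in which components can collide.

\appendix

\section{Deferred Proof of Lemma~\ref{lem:validate}}\label{app:validate}

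Let $\eps'=\eps/4$ and $e(h)=\norm{h-f}_2$. For $h,h'\in\calH$, the statistic
\[
 (y-h)^2-(y-h')^2=(h'-h)(2y-h-h')
\]
has mean $e(h)^2-e(h')^2$. Its second moment is at most $\E[(h-h')^2(4+G^2)]$, where $G=2f-h-h'$. The function $G$ is $4$-Lipschitz and has bounded mean, so it is subgaussian. Splitting at $|G|=C\sqrt{\log(1/\eps)}$ for a large constant $C$ bounds the second moment by $O(\norm{h-h'}_2^2\log(1/\eps)+\eps^2)$. With the stated number of examples, the median of means therefore gives estimates $\wh D(h,h')$ such that, with probability $0.99$,
\[
 \bigl|\wh D(h,h')-e(h)^2+e(h')^2\bigr|\le\eps'\bigl(e(h)+e(h')+\eps'\bigr)\qquad\text{for all }h,h'\in\calH .
\]

Output an $\wh h$ that minimizes $\max_{h'}\wh D(\wh h,h')$. Let $h^*\in\calH$ satisfy $e(h^*)\le\eps'$. For every $h'$,
\[
 \wh D(h^*,h')\le3\eps'^2+\eps'e(h')-e(h')^2\le4\eps'^2 .
\]
Hence $\wh D(\wh h,h^*)\le4\eps'^2$, which implies $e(\wh h)^2-\eps'e(\wh h)\le7\eps'^2$. So $e(\wh h)\le4\eps'=\eps$. \qed

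\end{document}
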